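\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{notation}[proposition]{Notation}

\newcommand{\SK}{\mathbb S^K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
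\DeclareMathOperator{\inter}{int}

\begin{document}

\title{\LARGE Rare Variants Determine the Limit of the Maximum Likelihood Estimator in the Admixture Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Admixture Model, the genotypes depend on the ancestries and on the ancestral allele frequencies only through their product. Hence, a continuum of parameters can be as likely as the true one.

This study asks to which of these parameters the maximum likelihood estimator (MLE) converges. We prove that the rare variants decide. If their number tends to infinity, however slowly, the MLE selects its limit by means of an explicit functional of the allele frequency spectrum. With probability tending to one, the MLE then lies on the boundary of the parameter space and admits no equally likely linear transformation other than label switching, even if the true parameter is interior and not identifiable. It is inconsistent whenever some population contributes at least a fixed fraction to every individual. Without rare variants, the MLEs fill out the interior of the identified set. Finally, we treat the semi-supervised setting. There, one reference individual per population suffices if rare variants are scarce, whereas no fixed number suffices for an admixed sample under the neutral frequency spectrum.
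\end{abstract}

\section{Introduction}

Ancestry estimates from genetic data are used to reconstruct population history, to adjust association studies and in forensic casework. Many of them come from the Admixture Model \citep{pritchard2000}, fitted by maximum likelihood \citep{tang2005, alexander2009}. In this model, each of $N$ individuals is a mixture of $K$ ancestral populations, and each population has its own allele frequencies at $M$ markers. These frequencies are known in the supervised setting and estimated together with the ancestries in the unsupervised setting. In the semi-supervised setting, a part of the parameter is known, for instance the ancestries of some reference individuals.

The unsupervised setting has a source of uncertainty that more data do not remove. One can move the ancestral populations apart and the ancestries together without changing the distribution of the genotypes. Conditions for identifiability are given by \citet{cabreros2019} and \citet{vanwaaij2022}, and \citet{heinzel2025revealing} compute the range of estimates that are as likely as a given one. In practice, the output does not look like an arbitrary choice among the equally likely parameters. Admixed groups can be displayed as unadmixed \citep{lawson2018}, estimates on the boundary of the parameter space are frequent \citep{heinzel2025}, and model-based clustering is sensitive to minor allele frequency filters \citep{linck2019}.

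Central limit theorems for the supervised setting are due to \citet{pfaff2004} and \citet{pfaffelhuber2022}, and \citet{dette2026} develop a test in that setting. Our starting point is \citet{heinzel2025}, who treats true parameters on the boundary and a semi-supervised setting with infinitely many known ancestries. For the unsupervised setting, that paper studies convergence to the whole set of equally likely parameters, and it gives conditions on an estimate under which the estimate is unique. This leaves three questions. Where in the set does the MLE go? When is it unique? How many known ancestries are needed to lead it to the truth?

We show that the answers depend on the markers whose allele frequencies are of order $1/N$. The mechanism is visible for an allele that is observed once, in individual $i$. Maximizing over the frequencies of this allele gives the log-likelihood
\[
\log \max_{k} \frac{q_{i,k}}{\bar q_k} - \log(2N) - 1 + o(1),
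\]
where $q_{i,k}$ is the ancestry of $i$ from population $k$ and $\bar q_k$ is its sample mean. The allele is fitted as private to one population, and the fit improves when the ancestries are stretched towards the boundary. Common variants are indifferent to this stretching, as long as their fitted frequencies stay inside $(0,1)$. Thus, the common variants determine the set of equally likely parameters, and the rare variants choose within it.

The closest result that we know is by \citet{chen2023}. They integrate the mixing weights of a topic model against the uniform distribution and show that the resulting likelihood favours simplices of small volume. Other approaches remove the ambiguity by an explicit geometric criterion \citep{javadi2020}, by a Dirichlet model for the weights \citep{nguyen2026} or by identifying constraints \citep{cui2026}. The estimator studied here has no prior, penalty or identifying constraint, and its selection rule is produced by the sampling noise. Two related phenomena are known. In partially identified models, the exact maximizers of a sample criterion need not recover the identified set \citep{chernozhukov2007}, and spectral algorithms for topic models tend to pick rare words as anchors \citep{lee2015}. From the general theory of MLEs, we use the Hellinger method \citep{wong1995} and a theorem of \citet{chernoff1954}.

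We define the model in Section \ref{sec:model} and state the results in Section \ref{sec:main}. In Section \ref{sec:application}, we apply them to three models for the allele frequencies. Section \ref{sec:proof} contains the proofs.

\section{Admixture Model}\label{sec:model}

We fix $K \ge 2$ and consider bi-allelic markers. We write $|\cdot|$ for the $\ell^1$-norm, $e_k$ for the unit vectors, $\one$ for the vector of ones and $E_K$ for the unit matrix. Let $\mathbb A := \{y \in \mathbb R^K : \sum_k y_k = 1\}$ and $\SK := \mathbb A \cap [0,1]^K$. Interiors of subsets of $\mathbb A$ and the balls $B(y,\eta)$ are taken in $\mathbb A$.

\begin{definition}[Admixture Model]
Individual $i \in \{1,\dots,N\}$ has the ancestry $q_i^0 \in \SK$, a row vector. Marker $m \in \{1,\dots,M\}$ has the allele frequencies $p_m^0 \in [0,1]^K$, a column vector. The genotypes $X_{i,m} \sim \mathrm{Bin}(2, c_{i,m}^0)$ with $c_{i,m}^0 := \ip{q_i^0}{p_m^0}$ are independent. For $q \in (\SK)^N$, regarded as an $N \times K$ matrix, we set
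\begin{align*}
\ell_m(q,p) &:= \sum_{i=1}^N \Big( X_{i,m} \log \ip{q_i}{p} + (2 - X_{i,m}) \log(1 - \ip{q_i}{p}) \Big),\\
L_m(q) &:= \max\{\ell_m(q,p) : p \in [0,1]^K\}.
\end{align*}
\end{definition}

Markers with few copies of the minor allele are often removed before the analysis. We include such a filter in the definition of the estimator.

\begin{definition}[MLE]
Let $n_m := \sum_i X_{i,m}$, $n_0 \ge 1$ and $\cR := \{m : n_0 \le n_m \le 2N - n_0\}$. An MLE $(\hat q, \hat p)$ maximizes $\sum_{m \in \cR} \ell_m(q, p_m)$ over $q \in (\SK)^N$ and $p_m \in [0,1]^K$. For $m \notin \cR$, we set $\hat p_m := \frac{n_m}{2N} \one$.
\end{definition}

For $n_0 = 1$, only monomorphic markers are removed, and we obtain the ordinary MLE. The next notion is taken from \citet{heinzel2025}.

\begin{definition}[Possible Matrix]
An invertible $K \times K$ matrix $S$ is \textit{possible} for $(\hat q, \hat p)$ if $\hat q_i S \in \SK$ and $S^{-1} \hat p_m \in [0,1]^K$ for all $i,m$. Permutation matrices are always possible and describe \textit{label switching}.
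\end{definition}

If $S$ is possible, then $(\hat q S, S^{-1} \hat p)$ has the same likelihood as $(\hat q, \hat p)$.

\begin{remark}
All limits are for $N \to \infty$, and $M, q^0, p^0$ may depend on $N$. Exchanging the two alleles of a marker does not affect $\hat q$. Hence, we assume $0 < |p_m^0| \le K/2$ for all $m$.
\end{remark}

\section{Main Results}\label{sec:main}

We set
\[
H := \sum_{m=1}^M |p_m^0|, \qquad \lambda_m := N p_m^0 .
\]
The number $H$ plays the role of the number of common variants. The rare variants are the markers for which $\lambda_m$ is of order one.

\begin{assumption}\label{ass}
We use the following conditions.
\begin{itemize}
\item[(A1)] The measures $N^{-1} \sum_i \delta_{q_i^0}$ converge weakly to some $\mu$. The convex hull $\cC$ of the support of $\mu$ has interior points and contains every $q_i^0$.
\item[(A2)] We have $\log(NM) = o(H)$ and $M \log N = o(NH)$. The measures $H^{-1} \sum_m |p_m^0| \delta_{p_m^0}$ converge weakly to some $\pi$ with $\pi(\{0\}) = 0$, and
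\[
\cD := \{y \in \mathbb A : 0 \le \ip{y}{p} \le 1 \text{ for all } p \in \operatorname{supp} \pi\}
\]
is bounded. There is $L_0 \ge 0$ such that $0 \le \ip{y}{p_m^0} \le 1$ for all $y \in \cD$ and all $m$ with $|\lambda_m| > L_0$.
\item[(A3)] There are $a_N \to \infty$ and a measure $\nu$ on $[0,\infty)^K \setminus \{0\}$ such that
\[
\frac{1}{a_N} \sum_{m=1}^M f(\lambda_m) \to \int f \, d\nu \in \mathbb R
\]
for every continuous $f$ with $|f(\lambda)| \le |\lambda| e^{-s|\lambda|}$ for some $s > 0$. The set $\{\lambda : \min_{y \in \cC} \ip{y}{\lambda} > 0\}$ has positive $\nu$-measure.
\end{itemize}
\end{assumption}

We always have $\cC \subset \SK \subset \cD$. Boundedness of $\cD$ means that the common variants distinguish different ancestries. The last part of (A2) is automatic if $\cD = \SK$ or if all $p_m^0$ lie in the support of $\pi$. In (A3), $a_N$ is the order of the number of rare variants and $\nu$ is their spectrum. No rate is required for $a_N$. The last part of (A3) holds for every $\nu \ne 0$ if $\cC \subset \inter \SK$.

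\begin{notation}
Let $T$ be an invertible matrix with rows $t_1, \dots, t_K \in \mathbb A$, and let $[T]$ be the simplex with these vertices. The \textit{identified set} and its strictly feasible part are
\[
\cF := \{T : \cC \subset [T] \subset \cD\}, \qquad \cF^\circ := \{T : \cC \subset \inter [T], \ [T] \subset \inter \cD\}.
\]
Let $d(q,T) := \max_i |q_i - q_i^0 T^{-1}|$. We say that \textit{the MLE converges to} a closed set $\cG \subset \cF$ if
\[
\sup_{(\hat q, \hat p)} \ \min_{T \in \cG} \Big( d(\hat q, T) + \frac 1H \sum_{m=1}^M |\hat p_m - T p_m^0| \Big) \to 0
\]
in probability, where the supremum is over all MLEs. The MLE is \textit{consistent} if it converges to the set of permutation matrices.
\end{notation}

The set $\cF$ is compact and contains $E_K$. The parameter $(q^0 T^{-1}, T p^0)$ treats $t_1, \dots, t_K$ as the ancestral populations. For $T \in \cF$ and $L_0 = 0$, it is admissible and gives exactly the same distribution as the true parameter. We now define the functional that separates these parameters.

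\begin{definition}[Selection Functional]
Let $\bar y := \int y \, \mu(dy)$. For a compact convex set $\mathcal A$ with $\cC \subset \mathcal A \subset \mathbb A$, let $\mathcal A^*$ be the set of affine functions $f$ with $f \ge 0$ on $\mathcal A$ and $f(\bar y) = 1$. For $y_1, \dots, y_n \in \cC$, we define
\[
g_{\mathcal A}(y_1, \dots, y_n) := \max_{f \in \mathcal A^*} \sum_{j=1}^n \log f(y_j), \qquad \rho_T := g_{\cC} - g_{[T]} \ge 0 .
\]
For fixed $n_0$ and $T \in \cF$, we set
\begin{align*}
\psi_\lambda(T) &:= e^{-2\ip{\bar y}{\lambda}} \sum_{n \ge n_0} \frac{2^n}{n!} \int \rho_T(y_1, \dots, y_n) \prod_{j=1}^n \ip{y_j}{\lambda} \, \mu(dy_j),\\
\Psi(T) &:= \int \psi_\lambda(T) \, \nu(d\lambda) \in [0,\infty].
\end{align*}
\end{definition}

In the limit, the ancestries of the carriers of a rare allele form a Poisson process with intensity $2 \ip{y}{\lambda} \mu(dy)$. The quantity $\rho_T$ is the log-likelihood that is lost because the fitted frequency has to be non-negative on all of $[T]$, and not only where the individuals are. Thus, $\Psi$ is the expected loss.

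\begin{theorem}[Limit of the MLE]\label{th:limit}
Let (A1)--(A3) hold, let $n_0$ be fixed and let $\cF^\circ \ne \emptyset$. Then, $\inf_{\cF^\circ} \Psi < \infty$, and the MLE converges to
\[
\cF^* := \Big\{ T \in \cF : \Psi(T) \le \inf_{\cF^\circ} \Psi \Big\}.
\]
\end{theorem}

The condition $\cF^\circ \ne \emptyset$ says that the identified set has the full dimension $K(K-1)$. It holds if the true ancestries are bounded away from zero, and also if the frequencies of the common variants are bounded away from zero and one. The next result describes $\cF^*$.

\begin{proposition}[The Selected Simplex]\label{prop:set}
Let the assumptions of Theorem \ref{th:limit} hold.
\begin{itemize}
\item[(a)] The set $\cF^*$ is the set of minimizers of $\Psi$ on $\cF$ in each of these cases:
\begin{itemize}
\item[(i)] $\cC$ is a simplex. Then, $\cF^* = \{T : [T] = \cC\}$.
\item[(ii)] $\cD = \SK$ and $\nu(\lambda_k > 1, \ \lambda_l \le 1 \text{ for } l \ne k) = \infty$ for every $k$. Then, $\Psi(T) = \infty$ whenever $[T]$ meets the boundary of $\SK$.
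\item[(iii)] $\nu$ has bounded support and $\cF^\circ$ is dense in $\cF$.
\end{itemize}
\item[(b)] If $T$ minimizes $\Psi$, no simplex properly contained in $[T]$ contains $\cC$.
\item[(c)] Let $\lambda^{(1)}, \lambda^{(2)}, \dots$ be a dense sequence in a ball in $(0,\infty)^K$, let $\epsilon > 0$, and let $\omega_j$ be independent and uniform on $[0, \epsilon 2^{-j}]$. For the spectrum $\nu + \sum_j \omega_j \delta_{\lambda^{(j)}}$, the minimizer of $\Psi$ is almost surely unique up to label switching.
\end{itemize}
\end{proposition}

The perturbation in (c) preserves (i)--(iii). In these cases and for a generic spectrum, the MLE therefore converges to a single point, up to label switching, although the model is not identifiable. If $\cD = \SK$, the true parameter is a \textit{maximizer} of $\Psi$.

The following theorem concerns the estimate itself and not only its limit. It does not need $\cF^\circ \ne \emptyset$.

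\begin{theorem}[Uniqueness and Boundary Values]\label{th:unique}
Let (A1)--(A3) hold and let $n_0$ be fixed. With probability tending to one, every MLE has these properties:
\begin{itemize}
\item[(a)] For every $k$, some $\hat p_m$ is a positive multiple of $e_k$.
\item[(b)] The only possible matrices are the permutation matrices.
\item[(c)] For every $k$, some individual has $\hat q_{i,k} = 0$.
\end{itemize}
\end{theorem}

Property (a) is the anchor condition of \citet{cabreros2019}, and (b) is uniqueness in the sense of \citet[Section 5.1]{heinzel2025}. The estimate has these properties whether or not the true parameter has them.

\begin{corollary}[Consistency]\label{cor}
Let (A1)--(A3) hold and let $n_0$ be fixed.
\begin{itemize}
\item[(a)] Let $K = 2$ and let $[q_-, q_+]$ be the range of the first coordinate on $\cC$. Up to label switching,
\[
\max_i \Big| \hat q_{i,1} - \frac{q_{i,1}^0 - q_-}{q_+ - q_-} \Big| \to 0
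\]
in probability. The MLE is consistent if and only if $[q_-, q_+] = [0,1]$.
\item[(b)] Let $\cC \subset \inter \cD$ be a simplex. The MLE is consistent if and only if $\cC = \SK$.
\item[(c)] The MLE is not consistent if $\min_{y \in \cC} y_k > 0$ for some $k$. It is also not consistent if $\cC \subset [T] \subsetneq \SK$ for some $T$ with $[T] \subset \inter \cD$.
\end{itemize}
\end{corollary}

The selection is caused by the rare variants alone. It disappears if they are absent or removed.

\begin{theorem}[No Selection without Rare Variants]\label{th:none}
Let (A1) and (A2) hold and let $n_0 = o(N)$. Assume that
\begin{equation}\label{eq:none}
e^{-s n_0} \sum_{m=1}^M |\lambda_m| e^{-s|\lambda_m|} \to 0 \quad \text{for every } s > 0 .
\end{equation}
Then, the MLE converges to $\cF$, and $\sup_{T \in \cF^\circ} \inf_{\hat q} d(\hat q, T) \to 0$ in probability, where the infimum is over all MLEs.
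\end{theorem}

Condition \eqref{eq:none} holds for every spectrum if $n_0 / \log M \to \infty$.

Finally, we add a reference panel with a fixed number $N_R \ge 1$ of unadmixed individuals from each population. The \textit{semi-supervised MLE} maximizes the likelihood of all $N + K N_R$ individuals, without a filter, over the allele frequencies and the $N$ unknown ancestries. Let $\KL(u \| u')$ be the Kullback--Leibler divergence of two Bernoulli distributions, and let
\[
I(T) := 2 N_R \sum_{k=1}^K \int \KL\big(p_k \,\|\, \ip{t_k}{p}\big) \frac{\pi(dp)}{|p|}.
\]

\begin{theorem}[Semi-supervised Setting]\label{th:semi}
Let (A1)--(A3) hold, let $\cF^\circ \ne \emptyset$ and let $a_N / H \to \gamma \in [0,\infty)$. Set $\Xi := \gamma \Psi + I$, with $n_0 = 1$ and $0 \cdot \infty := 0$. The semi-supervised MLE converges to $\{T \in \cF : \Xi(T) \le \inf_{\cF^\circ} \Xi\}$. In particular:
\begin{itemize}
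\item[(a)] If $\gamma = 0$ and $\cC \subset \inter \SK$, it converges to $\{E_K\}$, already for $N_R = 1$.
\item[(b)] If $\gamma > 0$ and case (ii) of Proposition \ref{prop:set} holds, it is inconsistent for every $N_R$.
\end{itemize}
\end{theorem}

\section{Application to Allele Frequency Spectra}\label{sec:application}

We assume (A1) throughout this section. For random allele frequencies, it suffices that (A2), (A3) or \eqref{eq:none} hold in probability, since we can pass to almost surely convergent subsequences.

\medskip
\noindent\textbf{Beta distributed frequencies.} Let $\cC \subset \inter \SK$ and $\log N = o(M)$. Before the alleles are exchanged, let the $p_{k,m}^0$ be independent and $\mathrm{Beta}(\alpha,\alpha)$ distributed. Then, (A2) holds with $\cD = \SK$. For $f$ as in (A3), the substitution $\lambda = Np$ shows that $\sum_m f(\lambda_m)$ has mean $a_N (\int f d\nu + o(1))$ and variance $O(a_N)$, where
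\[
a_N = M N^{-K\alpha}, \qquad \nu(d\lambda) = 2 B(\alpha,\alpha)^{-K} \prod_k \lambda_k^{\alpha - 1} d\lambda .
\]
Hence, there is a transition at $M \asymp N^{K\alpha}$. For $M = o(N^{K\alpha})$, the MLEs fill out $\cF^\circ$. For $M / N^{K\alpha} \to \infty$, case (ii) holds and they converge to the minimizers of $\Psi$. For example, let $K = 2$ and let the true ancestries fill the interval $[0.6, 0.9]$. Above the transition, the ancestries $0.6$, $0.75$ and $0.9$ are estimated as $0$, $0.5$ and $1$ in the limit. Since $\gamma = 0$, one reference individual per population restores consistency.

\medskip
\noindent\textbf{The neutral spectrum.} Let again $\cC \subset \inter \SK$, and let every population have private alleles with the spectrum $\theta \, dx / x$. To be specific, we take the markers $e^{-j/\theta} e_k$ for $1 \le j \le 2\theta \log N$ and $1 \le k \le K$, where $\theta / \log N \to \infty$. Riemann sums give $H \sim K\theta$, and $\pi$ is uniform on the union of the segments from $0$ to $e_k$. Hence, $\cD = \SK$. Likewise, (A3) holds with $a_N = \theta$, and $\nu$ equals $d\lambda_k / \lambda_k$ on the $k$th axis. This is case (ii) with $\gamma = 1/K$. The MLE is inconsistent for every fixed filter $n_0$, and so is the semi-supervised MLE for every fixed panel size. This happens although every marker is an anchor.

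\medskip
\noindent\textbf{A few rare variants among common ones.} Let $\mu$ be arbitrary, so that unadmixed individuals are allowed, and let $\log N = o(M)$. We draw $M - a_N$ markers from a fixed distribution on $[\epsilon, 1-\epsilon]^K$ for which $\cD$ is bounded. For the other $a_N \le M/2$ markers, we draw $\lambda_m$ from a distribution $\nu$ with compact support in $(0,\infty)^K$. If $a_N \to \infty$, then (A2) and (A3) hold and $\SK \subset \inter \cD$. If $\cC = \SK$, the MLE is consistent by Corollary \ref{cor}(b). Without the rare variants, it is not consistent by Theorem \ref{th:none}. So the selection can also lead to the truth.

For $K \ge 3$, the limit can depend on $\nu$. Let $K = 3$ and let $\mu$ be uniform on a disc around $\one/3$. Let the common variants be $\one/2 + u$, with $u$ uniform on a small circle around $0$ in the plane $\ip{\one}{u} = 0$. Then, $\cD$ is a disc as well. For all but countably many radii of $\cD$, the set $\cF^\circ$ is dense in $\cF$. Indeed, the distance from $\cF$ to each of a countable dense set of matrices is monotone in the radius. At common continuity points, $\cF$ is approximated by simplices in smaller discs, and slight dilations of these lie in $\cF^\circ$. We fix such a radius. By Proposition \ref{prop:set}, there is a $\nu$ near $\one$ for which the MLE converges to a single triangle. Rotating $\nu$ around the axis $\mathbb R \one$ rotates this triangle. Thus, the same individuals and the same common variants give a continuum of limits, depending on a vanishing fraction of the markers if $a_N = o(M)$.

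\section{Proofs of the Main Results}\label{sec:proof}

We first study a single marker and show that the MLE converges to $\cF$. Then, we compare an MLE with a linear transformation of itself. In this comparison the common variants drop out exactly, which is why an arbitrarily slow growth of $a_N$ suffices.

The letters $c, C$ denote positive constants that do not depend on $N, i, m$, and $N$ is always large enough. We abbreviate ``with probability tending to one'' by w.h.p. All statements about MLEs, including the $o_P$-terms, are uniform over all MLEs. Conditions (A1) and (A2) are assumed throughout.

We start with three elementary facts. First, let $y \in \cD$, $\eta \le 1$ and $r \in \mathbb R^K$. Then,
\begin{equation}\label{eq:ball}
\ip{\cdot}{r} \ge 0 \text{ on } B(y,\eta) \quad \Longrightarrow \quad \ip{y}{r} \ge c \eta |r| .
\end{equation}
This follows by evaluation at the points $y \pm \eta (e_k - y) / \operatorname{diam} \cD$. Second, the support of $\mu$ spans $\mathbb R^K$, so that
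\begin{equation}\label{eq:rank}
\frac 1N \sum_{i=1}^N |\ip{q_i^0}{r}| \ge c |r| \quad \text{for all } r \in \mathbb R^K .
\end{equation}
Third, let $h^2(u,u') := 1 - \sqrt{uu'} - \sqrt{(1-u)(1-u')}$ be the squared Hellinger distance. We have $(\sqrt u - \sqrt{u'})^2 \le 2h^2(u,u')$, and for $X \sim \mathrm{Bin}(2,u)$,
\begin{equation}\label{eq:hell}
\E \Big( \Big(\frac{u'}{u}\Big)^{X/2} \Big(\frac{1-u'}{1-u}\Big)^{(2-X)/2} \Big) = (1 - h^2(u,u'))^2 \le e^{-2h^2(u,u')} .
\end{equation}

\subsection{A Single Marker}

\begin{notation}
If $n_m = n$, let $i_1, \dots, i_n$ be the carriers of the allele, listed with multiplicity, and let $Y_m := (q_{i_1}^0, \dots, q_{i_n}^0)$. For $T \in \cF$, we set
\[
b_k^T(y) := \frac{(yT^{-1})_k}{(\bar y T^{-1})_k}.
\]
Under (A3), we define the finite measures
\[
\Lambda_n(dy_1, \dots, dy_n) := \frac{2^n}{n!} \Big( \int e^{-2\ip{\bar y}{\lambda}} \prod_{j=1}^n \ip{y_j}{\lambda} \, \nu(d\lambda) \Big) \mu(dy_1) \cdots \mu(dy_n), \quad n \ge 1,
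\]
and $\Psi_{n_1}(T) := \sum_{n = n_0}^{n_1} \int \rho_T \, d\Lambda_n$.
\end{notation}

Since $\bar y \in \inter \cC$, the denominators $(\bar y T^{-1})_k$ are bounded below on $\cF$, the set $\cC^*$ is compact, and $0 \le g_{[T]} \le g_{\cC} \le Cn$. The set $[T]^*$ is the convex hull of $b_1^T, \dots, b_K^T$. Hence, $\rho_T(y_1, \dots, y_n)$ is jointly continuous in $T$ and the $y_j$. The functions $\Psi_{n_1}$ are continuous and increase to $\Psi$, so $\Psi$ is lower semicontinuous. By the last part of (A3), $\Lambda_n$ dominates a positive multiple of $\mu^{\otimes n}$.

\begin{lemma}\label{lem:profile}
Let $q \in (\SK)^N$ have column means $\bar q_k \ge c$.
\begin{itemize}
\item[(a)] Let $\ell_m^{\mathrm c} := \ell_m(q, \frac{n_m}{2N} \one)$, which does not depend on $q$. Then,
\[
0 \le L_m(q) - \ell_m^{\mathrm c} \le C \min\{n_m, 2N - n_m\},
\]
and every maximizer $p$ of $\ell_m(q,\cdot)$ on $[0,1]^K$ satisfies $|p| \le C n_m / N$.
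\item[(b)] Fix $n \ge 1$ and $\epsilon_N \to 0$. Uniformly in $T \in \cF$, in $q$ with $d(q,T) \le \epsilon_N$ and in the genotypes with $n_m = n$,
\[
L_m(q) = n \log \frac{n}{2N} - n + g_{[T]}(Y_m) + o(1).
\]
\end{itemize}
\end{lemma}

The condition on the column means holds whenever $d(q,T)$ is small for some $T \in \cF$.

\begin{proof}
The case $n_m = 0$ is trivial, so let $n := n_m \ge 1$. We substitute $b_{i,k} := q_{i,k} / \bar q_k \le C$ and $v_k := 2N \bar q_k p_k$. Then,
\begin{equation}\label{eq:v}
\begin{aligned}
\ell_m(q,p) + n \log(2N) &= \sum_{j=1}^n \log \ip{b_{i_j}}{v} + W(v),\\
W(v) &:= \sum_{i=1}^N (2 - X_{i,m}) \log \Big( 1 - \frac{\ip{b_i}{v}}{2N} \Big).
\end{aligned}
\end{equation}
Since $\sum_i \ip{b_i}{v} = N|v|$, we have $W(v) \le n - |v|$. Hence, the first line of \eqref{eq:v} is at most $n \log(C|v|) + n - |v| \le n \log(Cn)$. On the other hand, $\ell_m^{\mathrm c} + n \log(2N) \ge n \log n - n$. This gives $L_m(q) - \ell_m^{\mathrm c} \le Cn$, and $|v| \le Cn$ at every maximizer. Exchanging the alleles completes (a).

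For fixed $n$ and bounded $v$, we have
\begin{equation}\label{eq:W}
W(v) = -|v| + O(1/N), \qquad \nabla W(v) = -\one + O(1/N).
\end{equation}
We write $v = |v| w$ and maximize over $|v|$ to get
\[
L_m(q) = n \log \frac{n}{2N} - n + \log \max_{w \in \SK} \prod_{j=1}^n \ip{b_{i_j}}{w} + O(1/N).
\]
The maximum is uniformly continuous in the bounded array $(b_{i_j,k})$. This array is uniformly close to $(b_k^T(q_{i_j}^0))$, where the maximum equals $\exp g_{[T]}(Y_m) \ge 1$. This proves (b).
\end{proof}

\begin{lemma}\label{lem:lln}
Let (A3) hold, let $n \ge 1$ and let $\varphi$ be continuous and symmetric on $\cC^n$. Then,
\[
\frac{1}{a_N} \sum_{m : n_m = n} \varphi(Y_m) \to \int \varphi \, d\Lambda_n \quad \text{in } L^2 .
\]
The convergence in probability is uniform over $\varphi \in \{\rho_T : T \in \cF\}$.
\end{lemma}

\begin{proof}
We sum over the subsets of size $n$ of the $2N$ allele copies. For bounded $|\lambda_m|$, the weak convergence in (A1) gives
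\[
\E\big( \varphi(Y_m) 1_{\{n_m = n\}} \big) = \frac{2^n}{n!} e^{-2\ip{\bar y}{\lambda_m}} \int \varphi \prod_{j=1}^n \ip{y_j}{\lambda_m} \, d\mu^{\otimes n} + o(|\lambda_m|^n),
\]
uniformly in $m$. For all $m$, the left side and the leading term are bounded by $C |\lambda_m|^n e^{-c|\lambda_m|}$, because $\bar y$ has positive entries. Hence, their difference is $o(1) |\lambda_m| e^{-c|\lambda_m|/2}$ uniformly in $m$, and (A3) gives the convergence of the means. By independence of the markers, the variance is $O(1/a_N)$. The last claim follows since $\{\rho_T : T \in \cF\}$ is compact in the supremum norm on $\cC^n$.
\end{proof}

The next lemma shows that near a strictly feasible simplex, essentially only the rare variants are affected by the constraint $p \in [0,1]^K$.

\begin{lemma}\label{lem:key}
Let $T' \in \cF^\circ$ and let $\kappa > 0$ be small enough. There are $s, \zeta, C > 0$ and events $B_m$ with
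\begin{equation}\label{eq:key}
\E\big( n_m e^{s n_m} 1_{B_m} \big) \le C |\lambda_m| e^{-s|\lambda_m|}
\end{equation}
such that the following holds outside $B_m$. We have $n_m \le 5|\lambda_m|$. For every $q \in (\SK)^N$ with $d(q,T') \le \zeta$, the maximum of $\ell_m(q,\cdot)$ over $\{r \in \mathbb R^K : qr \in [0,1]^N\}$ is attained at some $p' \in (0,1)^K$ with $|p' - T' p_m^0| \le \kappa |p_m^0|$.
\end{lemma}

\begin{proof}
For $u \ge 0$, we have $\E e^{u n_m} \le \exp(2(e^u - 1)|\lambda_m|)$. If $|\lambda_m| \le \max\{L_0, 1\}$, let $B_m$ be the sure event. Then, \eqref{eq:key} follows from $n e^{sn} \le e^{(1+s)n} - 1$.

For the other markers, let $\sigma := |p_m^0|$, $q^* := q^0 T'^{-1}$ and $p^* := T' p_m^0$. We apply \eqref{eq:ball} at the vertices of $[T']$ to $p_m^0$ and to $\one - p_m^0$, whose norm is at least $K/2$. This shows that for small $\kappa$, all points of the ball $\mathbb B := \{p : |p - p^*| \le \kappa \sigma\}$ satisfy
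\begin{equation}\label{eq:coord}
c\sigma \le p_k \le \min\{C\sigma, 1 - c\}, \quad k = 1, \dots, K,
\end{equation}
with constants that do not depend on $\kappa$. Hence, for $p, \tilde p \in \mathbb B$ and $q \in (\SK)^N$,
\begin{equation}\label{eq:lip}
|\ell_m(q,p) - \ell_m(q^*, \tilde p)| \le C (n_m + |\lambda_m|) \big( d(q,T') + |p - \tilde p| / \sigma \big).
\end{equation}
By \eqref{eq:rank}, there is $s_0 \in (0,1]$ such that for all $p$ on the boundary of $\mathbb B$,
\[
\sum_i 2h^2\big( c_{i,m}^0, \ip{q_i^*}{p} \big) \ge \frac{c}{\sigma} \sum_i \ip{q_i^*}{p - p^*}^2 \ge 2 s_0 |\lambda_m| .
\]
By \eqref{eq:hell} and Markov's inequality, the event
\begin{equation}\label{eq:bad}
\ell_m(q^*,p) - \ell_m(q^*,p^*) \ge -2 s_0 |\lambda_m|
\end{equation}
has probability at most $e^{-s_0|\lambda_m|}$. We choose a $\zeta\sigma$-net of the boundary of $\mathbb B$ whose size depends only on $\kappa, \zeta$ and $K$. Let $B_m$ be the event that $n_m > 5|\lambda_m|$ or that \eqref{eq:bad} holds for a point of the net. Since $\Prob(n_m > 5|\lambda_m|) \le e^{-|\lambda_m|}$, we get $\Prob(B_m) \le C e^{-s_0|\lambda_m|}$. For small $s$, \eqref{eq:key} now follows from $n \le e^{sn}/s$ and the Cauchy--Schwarz inequality.

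If $\zeta$ is small enough, \eqref{eq:lip} shows that outside $B_m$, we have $\ell_m(q,p) < \ell_m(q,p^*)$ for all $p$ on the boundary of $\mathbb B$ and all $q$ with $d(q,T') \le \zeta$. The function $\ell_m(q,\cdot)$ is concave, so its global maximum is attained in $\mathbb B$.
\end{proof}

\subsection{Convergence to the Identified Set}

\begin{proposition}\label{prop:F}
If $n_0 = o(N)$, the MLE converges to $\cF$.
\end{proposition}

\begin{proof}
Let $G_\delta := \{m : |p_m^0| > \delta\}$ and $w(\delta) := \pi(|p| \le \delta)$. The set $G_\delta$ has at most $H/\delta$ elements, $\sum_{m \notin G_\delta} |p_m^0| \le H(w(\delta) + o(1))$, and $w(\delta) \to 0$ for $\delta \to 0$. We write $\hat c_{i,m} := \ip{\hat q_i}{\hat p_m}$.

\medskip
\noindent\underline{Step 1: The success probabilities.} Let $\ell(q,p) := \sum_{m=1}^M \ell_m(q,p_m)$. We round an arbitrary parameter to
\[
\tilde q_{i,k} := \frac{\lceil M q_{i,k} \rceil}{\sum_l \lceil M q_{i,l} \rceil}, \qquad \tilde p_{k,m} := \frac{\lceil N p_{k,m} \rceil}{\lceil N p_{k,m} \rceil + \lceil N(1 - p_{k,m}) \rceil}.
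\]
With $u := K/M + 2/N$, the success probabilities satisfy $c_{i,m} \le e^u \tilde c_{i,m}$ and $1 - c_{i,m} \le e^u (1 - \tilde c_{i,m})$. Hence, $\ell(q,p) \le \ell(\tilde q, \tilde p) + 2NMu$ and $h^2(c_{i,m}, \tilde c_{i,m}) \le u$. There are at most $(M+1)^{KN} (N+1)^{2KM}$ rounded parameters. By \eqref{eq:hell}, Markov's inequality and a union bound, w.h.p.\ all of them satisfy
\[
\tfrac 12 \big( \ell(\tilde q, \tilde p) - \ell(q^0,p^0) \big) + 2 \sum_{i,m} h^2(\tilde c_{i,m}, c_{i,m}^0) \le C (N \log M + M \log N).
\]
The right side is $o(NH)$ by (A2). By the definition of the MLE and Lemma \ref{lem:profile}(a) for $q^0$,
\[
\ell(q^0,p^0) - \ell(\hat q, \hat p) \le \sum_{m \notin \cR} \big( L_m(q^0) - \ell_m^{\mathrm c} \big) \le C \sum_{m \notin G_\delta} n_m + C n_0 H / \delta .
\]
The mean of the last expression is at most $CNH(w(\delta) + o(1))$, and $\delta$ is arbitrary. With the triangle inequality for $h$, we obtain $\sum_{i,m} h^2(\hat c_{i,m}, c_{i,m}^0) = o_P(NH)$. Now, $|\hat c - c^0| \le 2h^2 + 2\sqrt{2c^0} \, h$ and $\sum_{i,m} c_{i,m}^0 \le NH$. The Cauchy--Schwarz inequality gives
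\begin{equation}\label{eq:L1}
\sum_{i,m} |\hat c_{i,m} - c_{i,m}^0| = o_P(NH).
\end{equation}

\noindent\underline{Step 2: The simplex.} Since $\cD$ is bounded, no $v \ne 0$ with $\ip{v}{\one} = 0$ is orthogonal to the support of $\pi$. By weak convergence, there is $\delta_0 > 0$ with
\begin{equation}\label{eq:gram}
\sum_{m \in G_{\delta_0}} \ip{v}{p_m^0}^2 \ge cH|v|^2 \quad \text{whenever } \ip{v}{\one} = 0 .
\end{equation}
For $\xi \in \mathbb R^M$, let $\mathcal L(\xi)$ be the point $y \in \mathbb A$ that minimizes $\sum_{m \in G_{\delta_0}} (\xi_m - \ip{y}{p_m^0})^2$. The map $\mathcal L$ is affine, $\mathcal L(c_{i,\cdot}^0) = q_i^0$, and
\[
|\mathcal L(\xi) - \mathcal L(\xi')|^2 \le \frac CH \sum_{m \in G_{\delta_0}} (\xi_m - \xi_m')^2 .
\]
Let $\tilde T$ be the matrix with the rows $\mathcal L(\hat p_{k,\cdot})$, which is bounded. Set $x_i := \hat q_i \tilde T = \mathcal L(\hat c_{i,\cdot})$. By \eqref{eq:L1}, we have $N^{-1} \sum_i |x_i - q_i^0| = o_P(1)$. Hence, \eqref{eq:rank} holds w.h.p.\ for the $x_i$ as well. Since $|\ip{x_i}{r}| \le |\tilde T r|$, the matrix $\tilde T$ then has a bounded inverse. We set $r_m := \tilde T^{-1} \hat p_m$, so that $\hat c_{i,m} = \ip{x_i}{r_m}$ and
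\[
cN |r_m - p_m^0| \le \sum_i |\ip{x_i}{r_m - p_m^0}| \le \sum_i |\hat c_{i,m} - c_{i,m}^0| + |p_m^0| \sum_i |x_i - q_i^0| .
\]
Summing over $m$ gives
\begin{equation}\label{eq:r}
\sum_m |r_m - p_m^0| = o_P(H).
\end{equation}
We have $x_i \in [\tilde T]$ and $\tilde T r_m \in [0,1]^K$. Therefore, the continuous function
\[
T \mapsto \int \dist(y, [T]) \, \mu(dy) + \int \dist(Tp, [0,1]^K) \, \pi(dp)
\]
is $o_P(1)$ at $\tilde T$. Here, we use that weak convergence is uniform over these equicontinuous integrands. The function vanishes exactly on $\cF$, and $\tilde T$ lies w.h.p.\ in a fixed compact set of invertible matrices. Hence, a nearest point $\hat T \in \cF$ satisfies $\tilde T - \hat T = o_P(1)$.

\medskip
\noindent\underline{Step 3: Every individual.} It remains to show $\max_i |x_i - q_i^0| = o_P(1)$. Fix $\epsilon \in (0,1)$ and set
\[
y_i := (1-\epsilon) q_i^0 + \epsilon \bar y, \qquad z_i := (x_i + y_i)/2 .
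\]
Since $B(y_i, c\epsilon) \subset \cC$ and $\tilde T - \hat T = o_P(1)$, there is $\eta = \eta(\epsilon) > 0$ such that w.h.p.\ all balls $B(y_i,\eta)$ and $B(z_i,\eta)$ lie in $[\tilde T] \cap \cD$. We define
\[
U_{i,m}(r) := X_{i,m} \log \frac{\ip{z_i}{r}}{\ip{y_i}{r}} + (2 - X_{i,m}) \log \frac{1 - \ip{z_i}{r}}{1 - \ip{y_i}{r}} .
\]
Given the $r_m$, the log-likelihood of individual $i$ is concave on $[\tilde T]$ and maximal at $x_i$. Hence,
\begin{equation}\label{eq:U}
\sum_{m \in \cR} U_{i,m}(r_m) \ge 0 .
\end{equation}
Let $r \notin \{0, \one\}$ satisfy $0 \le \ip{\cdot}{r} \le 1$ on both balls. By \eqref{eq:ball}, both ratios in $U_{i,m}(r)$ are bounded above and below, and the second one is $1 + O(|r|)$. Thus, $|U_{i,m}(r)| \le C_\epsilon (X_{i,m} + |r|)$. This applies to $r_m$ for $m \in \cR$ and to $p_m^0$ for $m \in G_\delta$, where we fix $\delta \le \delta_0$.

By Chernoff's bound, w.h.p.
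\[
\max_i \sum_{m \notin G_\delta} X_{i,m} \le 4 \sum_{m \notin G_\delta} |p_m^0| + 2 \log N .
\]
Together with \eqref{eq:r}, the markers outside $G_\delta$ contribute at most $C_\epsilon H (w(\delta) + o_P(1))$ to \eqref{eq:U}. For $m \in G_\delta \cap \cR$, we have
\[
|U_{i,m}(r_m) - U_{i,m}(p_m^0)| \le C_{\epsilon,\delta} |r_m - p_m^0|,
\]
since both terms are bounded and $U_{i,m}$ is Lipschitz in a neighbourhood of $p_m^0$ of fixed size. By Chebyshev's inequality and $n_0 = o(N)$, only $o_P(H)$ markers of $G_\delta$ are missing from $\cR$. Hence, uniformly in $i$,
\[
\sum_{m \in G_\delta} U_{i,m}(p_m^0) \ge -C_\epsilon H w(\delta) - o_P(H).
\]
We regard the left side as a function of $z_i$ on the convex set $\{z : B(z,\eta) \subset \cD\}$. Its summands are independent, bounded and Lipschitz in $z$. We apply Hoeffding's inequality on a finite net and use $\log N = o(H)$. Uniformly in $i$, the left side is within $o_P(H)$ of
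\[
2 \sum_{m \in G_\delta} \Big( \KL\big(c_{i,m}^0 \,\|\, \ip{y_i}{p_m^0}\big) - \KL\big(c_{i,m}^0 \,\|\, \ip{z_i}{p_m^0}\big) \Big).
\]
By convexity and $\KL(u\|u') \le (u-u')^2 / (u'(1-u'))$, the first divergence is at most $\epsilon \KL(c_{i,m}^0 \| \ip{\bar y}{p_m^0}) \le C\epsilon |p_m^0|$. By Pinsker's inequality and \eqref{eq:gram}, the second divergences sum to at least $cH|z_i - q_i^0|^2$. Altogether,
\[
\max_i |z_i - q_i^0|^2 \le C\epsilon + C_\epsilon w(\delta) + o_P(1).
\]
We let first $\delta$ and then $\epsilon$ tend to zero. Since $x_i = 2z_i - y_i$, we get $\max_i |x_i - q_i^0| = o_P(1)$. With \eqref{eq:r} and $\tilde T - \hat T = o_P(1)$, this proves the proposition.
\end{proof}

\subsection{Limit of the MLE}

From now on, $\hat T \in \cF$ is the matrix that Proposition \ref{prop:F} assigns to an MLE. For a fixed $T' \in \cF^\circ$, we compare $\hat q$ with
\[
q' := \hat q \, \hat T \, T'^{-1} .
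\]
We have $d(q',T') = o_P(1)$, and the entries of $q^0 T'^{-1}$ are bounded below. Hence, $q' \in (\SK)^N$ w.h.p. The matrices $\hat q$ and $q'$ have the same column space, so Lemma \ref{lem:key} gives $L_m(\hat q) \le L_m(q')$ outside $B_m$. With Lemma \ref{lem:profile}(a), we obtain w.h.p.
\begin{equation}\label{eq:compare}
L_m(\hat q) - L_m(q') \le C n_m 1_{B_m} \quad \text{for all } m .
\end{equation}
By \eqref{eq:key}, the random variables $Z_n := \sum_m n_m 1_{B_m} 1_{\{n_m \ge n\}}$ satisfy
\begin{equation}\label{eq:Z}
\E Z_n \le C e^{-sn} \sum_m |\lambda_m| e^{-s|\lambda_m|} .
\end{equation}
Under (A3), this is at most $C e^{-sn} a_N$.

\begin{lemma}\label{lem:finite}
Let (A3) hold and let $T \in \cF$ with $[T] \subset \inter \cD$. Then, $\cF^\circ \ne \emptyset$ and $\inf_{\cF^\circ} \Psi \le \Psi(T) < \infty$.
\end{lemma}

\begin{proof}
First, let $T' \in \cF^\circ$ and fix $n \ge 1$. If $n_m = n$ and $f \in \cC^*$, the success probabilities $n f(q_i^0)/(2N)$ lie in $[0,1]$ and form a vector in the column space of $q^0 T'^{-1}$. Their log-likelihood is
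\[
n \log \frac{n}{2N} - n + \sum_{j=1}^n \log f(q_{i_j}^0) + o(1),
\]
uniformly in $f$. Outside $B_m$, it is at most $L_m(q^0 T'^{-1})$. Lemma \ref{lem:profile}(b) yields $\rho_{T'}(Y_m) \le C n 1_{B_m} + o(1)$. By Lemma \ref{lem:lln} and \eqref{eq:Z}, we get $\int \rho_{T'} \, d\Lambda_n \le C e^{-sn}$, and so $\Psi(T') < \infty$.

Slight dilations of $[T]$ around $\bar y$ belong to $\cF^\circ$. As they shrink to $[T]$, their functions $\rho$ decrease to $\rho_T$. The claim follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
By Lemma \ref{lem:finite}, we have $\inf_{\cF^\circ} \Psi < \infty$. By Proposition \ref{prop:F}, it suffices to show that w.h.p.\ no $\hat T$ lies in a given compact set $\cG \subset \cF \setminus \cF^*$. Since $\Psi$ is lower semicontinuous, there are $T' \in \cF^\circ$ and $\tau > 0$ with $\Psi > \Psi(T') + 2\tau$ on $\cG$. The open sets $\{\Psi_{n_1} > \Psi(T') + 2\tau\}$ increase with $n_1$ and cover $\cG$. Hence, they contain $\cG$ for all large $n_1$.

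We fix such an $n_1$. For markers with $n_m \le n_1$, we use Lemmas \ref{lem:profile}(b) and \ref{lem:lln}, and for the others we use \eqref{eq:compare}. Since $\hat q$ maximizes $\sum_{m \in \cR} L_m$, w.h.p.
\[
0 \le \frac{1}{a_N} \sum_{m \in \cR} \big( L_m(\hat q) - L_m(q') \big) \le \Psi_{n_1}(T') - \Psi_{n_1}(\hat T) + \frac{C Z_{n_1}}{a_N} + o_P(1).
\]
If $\hat T \in \cG$, this forces $C Z_{n_1} / a_N \ge 2\tau - o_P(1)$. By \eqref{eq:Z},
\[
\limsup_{N \to \infty} \Prob(\hat T \in \cG \text{ for some MLE}) \le C e^{-s n_1} / \tau .
\]
The constants do not depend on $n_1$, so the claim follows for $n_1 \to \infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:none}]
The first claim is Proposition \ref{prop:F}. Fix $T' \in \cF^\circ$. By \eqref{eq:none} and \eqref{eq:Z}, w.h.p.\ the integer $Z_{n_0}$ is zero, so that no $B_m$ with $m \in \cR$ occurs. By \eqref{eq:compare}, the matrix $q'$ then also maximizes $\sum_{m \in \cR} L_m$. Hence, it belongs to an MLE, and $d(q',T') = o_P(1)$. Uniformity in $T'$ follows because $\cF^\circ$ is totally bounded.
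\end{proof}

\subsection{The Selection Functional}

\begin{lemma}\label{lem:sep}
Let $T, \tilde T \in \cF$ with $[\tilde T] \not\subset [T]$. There is an affine function $f$, positive on $\cC$, such that for all large $n$,
\[
\int (\rho_{\tilde T} - \rho_T)(y_1, \dots, y_n) \prod_{j=1}^n f(y_j) \, \mu(dy_j) > 0 .
\]
\end{lemma}

\begin{proof}
By separation, there is $f \in [T]^* \setminus [\tilde T]^*$ that is positive on $[T]$. Every element of $\cC^*$ is a probability density with respect to $\mu$. Let $y_1, y_2, \dots$ be independent with density $f$. Since $\log u \le 2(\sqrt u - 1)$,
\[
\frac{\rho_T - \rho_{\tilde T}}{n} = \frac{g_{[\tilde T]} - g_{[T]}}{n} \le \max_{\tilde f \in [\tilde T]^*} \frac 2n \sum_{j=1}^n \Big( \sqrt{\tilde f(y_j) / f(y_j)} - 1 \Big).
\]
The summands range over a compact set of continuous functions on $\cC$. By the uniform law of large numbers, the right side converges in $L^1$ to
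\[
-\min_{\tilde f \in [\tilde T]^*} \int \big( \tilde f^{1/2} - f^{1/2} \big)^2 d\mu .
\]
This is negative, because an affine function is determined by its values on the support of $\mu$.
\end{proof}

If $[T] \subsetneq [\tilde T]$, then $\rho_{\tilde T} \ge \rho_T$. Since $\Lambda_n$ dominates a multiple of $\mu^{\otimes n}$, Lemma \ref{lem:sep} gives
\begin{equation}\label{eq:mono}
[T] \subsetneq [\tilde T] \text{ and } \Psi(T) < \infty \quad \Longrightarrow \quad \Psi(T) < \Psi(\tilde T).
\end{equation}

We also need the following case of the theorem of \citet{chernoff1954}. Consider independent observations from a smooth finite-dimensional family with consistent MLEs. Let the true parameter be interior, with positive definite Fisher information, and let it lie on the boundary of a half-space. Then, twice the difference between the maximal log-likelihood over the family and over the half-space converges in distribution to $\max\{Z,0\}^2$, where $Z$ is standard normal.

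\begin{proof}[Proof of Proposition \ref{prop:set}]
Part (b) follows from \eqref{eq:mono}. For (a), we have to show $\min_{\cF} \Psi = \inf_{\cF^\circ} \Psi$.
\begin{itemize}
\item[(i)] Let $[T] = \cC$. Then, $\Psi(T) = 0$ and $[T] \subset \inter \cD$. The claim follows from Lemma \ref{lem:finite} and \eqref{eq:mono}.
\item[(ii)] By Lemma \ref{lem:finite}, it suffices to show $\Psi(T) = \infty$ if $[T]$ has a vertex $t$ whose $k$th coordinate is zero. Since $\cF^\circ \ne \emptyset$, we have $\cC \subset \inter \SK$. The number $\psi_\lambda(T)$ is the mean of $\rho_T(y_1, \dots, y_n) 1_{\{n \ge n_0\}}$, where $n$ is Poisson with mean $2\ip{\bar y}{\lambda}$ and the $y_j$ are independent with $\mu$-density $f_\lambda := \ip{\cdot}{\lambda} / \ip{\bar y}{\lambda}$.

Let $\lambda_k \to \infty$ with $\lambda_l \le 1$ for $l \ne k$. Then, $n$ is of order $\lambda_k$, and $f_\lambda = f_\infty + O(1/\lambda_k)$, where $f_\infty(y) := y_k / \bar y_k$ is bounded below on $\cC$. Hence, the Hellinger distance between the samples from $f_\lambda$ and from $f_\infty$ tends to zero. The density $f_\infty$ is an interior point of the compact, linear and identifiable family $\cC^*$. It lies on the boundary of the half-space $\{f : f(t) \ge 0\}$, which contains $[T]^*$. Chernoff's theorem and Fatou's lemma give $\liminf \psi_\lambda(T) \ge 1/4$. As $\nu$ is finite on compact sets, the assumption in (ii) implies $\Psi(T) = \infty$.
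\item[(iii)] We have $\rho_T \le Cn$ and $\sum_n n \Lambda_n(\cC^n) = \int 2\ip{\bar y}{\lambda} \, d\nu < \infty$. Hence, $\Psi$ is continuous.
\end{itemize}
For (c), fix $j$ and all weights other than $\omega_j$. The finite function $\omega_j \mapsto \min_{\cF} \Psi$ is concave, and $\psi_{\lambda^{(j)}}(T)$ is a supergradient for every minimizer $T$. A concave function is differentiable almost everywhere. Thus, almost surely, any two minimizers $T, \tilde T$ satisfy $\psi_{\lambda^{(j)}}(T) = \psi_{\lambda^{(j)}}(\tilde T)$ for all $j$. Then, the entire function
\[
\lambda \mapsto \sum_{n \ge n_0} \frac{2^n}{n!} \int (\rho_{\tilde T} - \rho_T) \prod_{j=1}^n \ip{y_j}{\lambda} \, d\mu^{\otimes n}
\]
vanishes on a ball in $\mathbb R^K$. Hence, each of its homogeneous terms vanishes on $\mathbb R^K$. Every affine function on $\mathbb A$ has the form $\ip{\cdot}{\lambda}$ with $\lambda \in \mathbb R^K$, so Lemma \ref{lem:sep} gives $[T] = [\tilde T]$.
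\end{proof}

\subsection{Uniqueness of the MLE}

The step from (a) to (b) below is the usual anchor argument \citep{donoho2004, vanwaaij2022}. It applies because (a) holds for all MLEs simultaneously.

\begin{proof}[Proof of Theorem \ref{th:unique}]
(a) Fix $k$. We first show that for every $T \in \cF$, there are $n \ge n_0$ and $y_1, \dots, y_n$ in the support of $\mu$ with
\begin{equation}\label{eq:anchor}
b_k^T(y_j) > 0 \text{ for all } j, \qquad \frac 1n \sum_{j=1}^n \frac{b_l^T(y_j)}{b_k^T(y_j)} < 1 \text{ for all } l \ne k .
\end{equation}
For small $\epsilon > 0$, the point $y^* := (1-\epsilon) \bar y + \epsilon t_k$ lies in $\cC$, and $b_l^T(y^*) = 1 - \epsilon < b_k^T(y^*)$. We write $y^* = \sum_j \alpha_j y_j$ as a convex combination of points in the support of $\mu$. The weights $\beta_j := \alpha_j b_k^T(y_j) / b_k^T(y^*)$ sum to one, and
\[
\sum_{j : \beta_j > 0} \beta_j \frac{b_l^T(y_j)}{b_k^T(y_j)} \le \frac{b_l^T(y^*)}{b_k^T(y^*)} < 1 .
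\]
We approximate the $\beta_j$ by rational weights and repeat the points accordingly. This gives \eqref{eq:anchor}.

Condition \eqref{eq:anchor} is open in $(T, y_1, \dots, y_n)$. By compactness, there are finitely many pairs $(U,V)$ with the following properties. The sets $U$ cover $\cF$, each $V$ is an open symmetric subset of some $\cC^n$ with $n \ge n_0$ and $\Lambda_n(V) > 0$, and \eqref{eq:anchor} holds on $U \times V$ with a fixed margin. By Lemma \ref{lem:lln}, w.h.p.\ every $V$ contains some $Y_m$.

Given an MLE, we choose $(U,V)$ with $\hat T \in U$ and $m$ with $Y_m \in V$. Let $\Phi(v)$ be the concave function in the first line of \eqref{eq:v} for $q = \hat q$. By \eqref{eq:W}, its maximizer $v^*$ on the $k$th axis satisfies $v_k^* = n + O(1/N)$ and $\partial_k \Phi(v^*) = 0$. Since $d(\hat q, \hat T) = o_P(1)$, we have w.h.p., for $l \ne k$,
\[
\partial_l \Phi(v^*) = \frac{1}{v_k^*} \sum_{j=1}^n \frac{b_{i_j,l}}{b_{i_j,k}} - 1 + O(1/N) < 0 .
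\]
By concavity, $\Phi(v) \le \Phi(v^*) + \sum_{l \ne k} v_l \, \partial_l \Phi(v^*)$. Hence, every maximizer lies on the $k$th axis. It is not zero because $n \ge 1$.

(b) W.h.p.\ $\hat q$ has rank $K$. If $S$ is possible, then $\hat q S \one = \hat q \one$, so $S\one = \one$, and $(\hat q S, S^{-1} \hat p)$ is an MLE as well. Property (a) for $\hat p$ shows that $S^{-1}$ has non-negative entries. Property (a) for $S^{-1} \hat p$ shows the same for $S$. A non-negative matrix with a non-negative inverse and row sums one is a permutation matrix.

(c) Assume that $\hat q_{i,k} \ge \epsilon$ for all $i$ and some $\epsilon \in (0,1)$. Let $T$ have the rows $(1-\epsilon) e_l + \epsilon e_k$, $l = 1, \dots, K$. Then, $\hat q_i T^{-1} = (\hat q_i - \epsilon e_k)/(1-\epsilon) \in \SK$ and $T \hat p_m \in [0,1]^K$. So $T^{-1}$ is possible, which contradicts (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
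By \eqref{eq:rank}, the MLE cannot converge to two disjoint closed sets. For $K = 2$, Proposition \ref{prop:F} shows that $\hat q_{i,1}$ is uniformly close to an affine function of $q_{i,1}^0$. By Theorem \ref{th:unique}(c), its minimum is $0$ and its maximum is $1$. This proves (a). Part (b) is case (i) of Proposition \ref{prop:set}. The first claim of (c) follows from Theorem \ref{th:unique}(c). For the second, Lemma \ref{lem:finite} and \eqref{eq:mono} give $\Psi(E_K) > \Psi(T) \ge \inf_{\cF^\circ} \Psi$, so $\cF^*$ contains no permutation matrix.
\end{proof}

\subsection{The Semi-supervised Setting}

\begin{proof}[Proof of Theorem \ref{th:semi}]
Proposition \ref{prop:F} remains valid. Indeed, Steps 1 and 2 apply to the pooled sample, because they need only the weak convergence in (A1) and an estimate that is at least as likely as the true parameter. Step 3 treats each of the $N$ unknown ancestries separately.

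Let $\ell_m^R(p)$ be the log-likelihood of the panel at marker $m$, and let $n_m^R \le 2KN_R$ be its allele count. We fix $T' \in \cF^\circ$, define $q'$ as before and set
\[
L_m^+(q) := \max_{p \in [0,1]^K} \big( \ell_m(q,p) + \ell_m^R(p) \big), \qquad \Delta_m := L_m^+(\hat q) - L_m^+(q').
\]
W.h.p.\ we have $\sum_m \Delta_m \ge 0$. Lemma \ref{lem:profile}(a) for the pooled sample gives $\Delta_m \le C(n_m + n_m^R)$ and $|\hat p_m| \le C(n_m + n_m^R)/N$. We fix $\kappa$ as in Lemma \ref{lem:key}, $n_1 \ge 1$, $\eta > 0$, and $\delta > 0$ with $\pi(|p| = \delta) = 0$. We split the markers into three groups.

\medskip
\noindent\underline{Group 1: $n_m \le n_1$.} We have $\Prob(n_m \le n_1, n_m^R > 0) \le C_{n_1} e^{-c|\lambda_m|} |\lambda_m| / N$. Hence, only $O_P(a_N/N)$ markers of this group have $n_m^R > 0$. For the others, $L_m^+ = L_m + O(n_m/N)$. By Lemmas \ref{lem:profile}(b) and \ref{lem:lln}, the group contributes $a_N(\Psi_{n_1}(T') - \Psi_{n_1}(\hat T) + o_P(1))$.

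\medskip
\noindent\underline{Group 2: $n_m > n_1$ and $B_m$ occurs.} These markers contribute at most $C Z_{n_1}$.

\medskip
\noindent\underline{Group 3: $n_m > n_1$ and $B_m$ does not occur.} Let $p_m'$ be the maximizer for $q'$ from Lemma \ref{lem:key}. Since $\ell_m(\hat q, \hat p_m) \le \ell_m(q', p_m')$, we have
\[
\Delta_m \le \ell_m^R(\hat p_m) - \ell_m^R(p_m').
\]
Here, $|\hat p_m| \le C|p_m^0|$ and $p_m'$ satisfies \eqref{eq:coord}. Hence, $\Delta_m \le C(n_m^R + |p_m^0|)$, and the markers outside $G_\delta$ contribute at most $CHw(\delta) + o_P(H)$.

Let $\ell_m^{R,\eta} \ge \ell_m^R$ be the Lipschitz function obtained by replacing each $\log u$ by $\log \max\{u,\eta\}$. For $m \in G_\delta$ in this group,
\[
\Delta_m \le \ell_m^{R,\eta}(\hat T p_m^0) - \ell_m^R(T' p_m^0) + C_\eta |\hat p_m - \hat T p_m^0| + C\kappa (n_m^R + |p_m^0|).
\]
The terms on the right are bounded, and all but $o_P(H)$ markers of $G_\delta$ belong to this group. Let $I_\delta$ be $I$ with the integral restricted to $|p| > \delta$. Let $I_{\delta,\eta}$ be $I_\delta$ with the same truncation of the logarithms of $\ip{t_k}{p}$ and $1 - \ip{t_k}{p}$. By the law of large numbers, which is uniform in $T \in \cF$, these markers contribute at most
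\[
H \big( I(T') - I_{\delta,\eta}(\hat T) + C\kappa + o_P(1) \big).
\]
Note that $I(T') < \infty$, since $\KL(p_k \| \ip{t_k'}{p}) \le C|p|$ on the support of $\pi$.

\medskip
Adding the three groups gives
\begin{equation}\label{eq:semi}
\gamma \Psi_{n_1}(\hat T) + I_{\delta,\eta}(\hat T) \le \Xi(T') + C(\kappa + w(\delta)) + C Z_{n_1}/H + o_P(1),
\end{equation}
where $C$ does not depend on $\kappa, \delta, \eta, n_1$. The continuous functions $I_{\delta,\eta}$ increase to $I_\delta$ for $\eta \downarrow 0$, and $I_\delta$ increases to $I$ for $\delta \downarrow 0$. In particular, $\Xi$ is lower semicontinuous. Let $\cG$ be a compact set on which $\Xi > \inf_{\cF^\circ} \Xi$. We choose $T'$ and $\tau > 0$ with $\Xi > \Xi(T') + 3\tau$ on $\cG$. By compactness, we can choose $\kappa, \delta$ and then $\eta$ such that $C(\kappa + w(\delta)) < \tau$ and $\gamma \Psi_{n_1} + I_{\delta,\eta} > \Xi(T') + 3\tau$ on $\cG$ for all large $n_1$. By \eqref{eq:semi} and \eqref{eq:Z}, the upper limit of the probability that some $\hat T$ lies in $\cG$ is $O(e^{-s n_1})$, and hence zero. This proves the convergence.

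For (a), let $T_\epsilon$ have the rows $(1-\epsilon) e_k + \epsilon \bar y$. For small $\epsilon$, we have $T_\epsilon \in \cF^\circ$, and $I(T_\epsilon) \le C\epsilon$ by convexity. Hence, $\inf_{\cF^\circ} \Xi = 0$. Since $\cD$ is bounded, $I$ vanishes only at $E_K$. For (b), Proposition \ref{prop:set} shows that $\Xi$ is infinite at all permutation matrices, whereas it is finite on $\cF^\circ$.
\end{proof}

\section{Discussion}

We have shown that equally likely parameters of the Admixture Model are not equally attractive to the MLE. Rare variants pull the estimated populations towards the sample, until the estimated simplex touches the individuals on every side.

This has three consequences for applications. First, an unsupervised estimate on the boundary is no evidence that the true ancestry is on the boundary. Limit theorems for boundary parameters should therefore not be applied on the basis of such an estimate alone. Second, uniqueness of the estimate does not imply identifiability. In the presence of rare variants, the range of equally likely transformations of an MLE is a single point, up to label switching, and this point can be far from the truth. No fixed minor allele count filter changes this. A filter with $\log M \ll n_0 \ll N$ makes the set of MLEs recover the identified set, provided that $\cF^\circ$ is dense in $\cF$. Third, under the neutral spectrum, a reference panel of fixed size does not remove the bias of a joint fit to a large admixed sample.

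Our results have limits. They concern global maximizers, independent markers and the correct $K$. Theorem \ref{th:unique} excludes equally likely linear transformations, but not ties between maximizers with different success probabilities. Outside the cases of Proposition \ref{prop:set}(a), we have not shown that $\cF^*$ consists only of minimizers of $\Psi$. If $\cF^\circ$ is empty, for example if there are both unadmixed individuals and common private alleles, Theorem \ref{th:unique} still applies, but we have determined the limit in general only for $K = 2$.

The next question is the speed of the convergence in Theorem \ref{th:limit}. Where the limit is a single point, it provides the centering that a distributional limit theorem for the unsupervised MLE requires.

\end{document}
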